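\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Gram}{Gram}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\allowdisplaybreaks

\title{Kernel Means at Complex Bandwidths and the Sample Complexity of Comparing Covariance Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, how many curves a coordinate-free test needs to detect a difference between two unknown Gaussian covariance operators. The answer is an explicit formula for each individual pair, read off from the kernel means of the two measures at complex bandwidths. The operators need not commute, their difference may have infinite rank, and the measures may be singular. Under a mild decay condition on the eigenvalues, the formula applies to every pair after an arbitrarily small common noise has been added. The lower bound rests on a Bergman space estimate for the law of a Gram matrix, and the optimal test on unbiased estimation of Fredholm determinants. For natural perturbations of size $\delta$ of Brownian motion, the sample sizes are $\delta^{-1}$ and $\delta^{-4/3}$, in place of the parametric $\delta^{-2}$.
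\end{abstract}

\section{Introduction}
Comparing the covariance operators of two groups of curves is a basic task of Functional Data Analysis. By the Feldman--H\'ajek theorem two Gaussian laws are equivalent or singular, and if they are singular and known, one curve tells them apart. In practice the operators are unknown, and singularity says little about the number of curves required.

Hayati, Fukumizu and Parvardeh \cite{HFP} approached the problem through kernel mean embedding. With the kernel $e^{-\sigma\|x-y\|^2}$, the distance between two embedded Gaussian measures is a combination of Fredholm determinants. In their simulations the resulting test rejects almost always against alternatives that competing tests barely notice. They gave no theory of its power and left the choice of $\sigma$ open. Behind both issues lies one question: which differences between covariance operators can be seen with $n$ curves?

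Earlier work answers other questions. The functional tests of Panaretos, Kraus and Maddocks \cite{PKM} and of Guo, Zhou and Zhang \cite{GZZ} come with asymptotic distributions. Cai and Ma \cite{CM} found the worst-case rate for testing an identity covariance in Frobenius norm. Johnstone and Onatski \cite{JO} obtained limiting likelihood ratios for one spike, with dimension proportional to the sample size. For means and kernel embeddings, Blanchard and Fermanian \cite{BF} and Hagrass, Sriperumbudur and Li \cite{HSL} proved minimax rates over classes defined by a norm or by smoothness. Santoro and Panaretos \cite{SP} used Gaussian singularity to construct consistent two-sample tests. To our knowledge, no published result gives the sample size required by a general pair of covariance operators, in the instance-by-instance sense introduced for discrete distributions by Valiant and Valiant \cite{VV}.

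This study gives such a formula. The main difficulty is to show that high frequencies, which may make the measures singular, cannot be exploited beyond a certain resolution. Approximating the Gram matrix by a Gaussian matrix does not help, since it requires an effective dimension beyond $n^3$ \cite{BBH}, whereas here it is of order $n$. We work instead with the kernel mean of the whole sample as a holomorphic function of a matrix bandwidth.

The paper is arranged as follows. Section \ref{s2} states the formula and the lower bound. Section \ref{s3} constructs the optimal test. Section \ref{s4} treats polynomially decaying eigenvalues and examples, and Section \ref{s5} is a discussion. The longer proofs are in the appendix.

\section{Kernel mean embedding of two Gaussian measures}\label{s2}
Let $\HH$ be a real separable Hilbert space of infinite dimension. We observe $n$ independent curves from each of $P_1=\cN(0,C_1)$ and $P_2=\cN(0,C_2)$. Unknown group means can be removed by orthonormal contrasts, at the cost of one curve per group. Put
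\[
C=(C_1+C_2)/2,\qquad \Delta=(C_1-C_2)/2 .
\]
We assume $\Delta\ne0$ and $C$ injective, with eigensystem $(\lambda_j,\psi_j)_{j\ge1}$ in nonincreasing order. Matrix entries refer to this basis. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$, and $|\cdot|$ is the Euclidean norm of an array.

A test is \emph{invariant} if it depends only on the Gram matrix $G$ of the pooled curves, that is, if it uses no preferred coordinates. Tests based on radial kernels, principal components or Hilbert--Schmidt distances are invariant. Without such a restriction, a test could have the eigenfunctions of the alternative built into it.

\begin{defn}
The \emph{sample complexity} $n^*(C_1,C_2)$ is the least $n$ for which some invariant test has level $0.05$ under every common Gaussian covariance and power at least $0.95$ under $(C_1,C_2)$.
\end{defn}

We use the following conditions, with $L\ge1$ and $\rho>1$.
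\begin{enumerate}
\item[(A1)] $\sum_{j\ge m}\lambda_j\le Lm\lambda_m$ for all $m$.
\item[(A2)] $-C\le\rho\Delta\le C$.
\item[(A3)] Distinct eigenvalues of $C$ differ by a factor of at least $\rho$. They may have multiplicities.
\end{enumerate}
Condition (A1) holds if $\lambda_j\asymp j^{-\beta}$, or if $j^\beta\lambda_j$ is eventually decreasing, for some $\beta>1$. Corollary \ref{cor} shows that a small noise produces the other two. Positive constants $c,K$ depend only on $L,\rho$ and may change from line to line.

Let $\zeta=-1/(4\sigma)$ and $R_\zeta=(C-\zeta)^{-1}$. The formulas of \cite{HFP} for Gaussian kernel means give
\begin{equation}\label{km}
\log\frac{\langle m_{P_1},m_{P_2}\rangle}{\|m_{P_1}\|^2}
=\tfrac12\log\det(I+\Delta R_\zeta)
=\tfrac12\tr(\Delta R_\zeta)-\tfrac14\tr(\Delta R_\zeta\Delta R_\zeta)+\cdots .
\end{equation}
The answer depends on these first two terms, provided that $\zeta$ may be complex and that the second term may carry two different bandwidths. The next definition records their normalized residues at the large eigenvalues, and merges the remaining spectrum into one block.

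\begin{defn}
Fix $m\ge1$ and put $t=\lambda_m$. Let $\nu_a$, $a\ge1$, be the distinct eigenvalues of $C$ larger than $t$, with eigenprojections $\Pi_a$ and multiplicities $d_a$. Thus $\sum_{a\ge1}d_a<m$. The remaining spectrum forms the block $a=0$, with projection $\Pi_0$, and we set $\nu_0=t$ and $d_0=m$. Define
\begin{gather*}
x_{ab}=\frac{m\,\|\Pi_a\Delta\Pi_b\|_2^2}{\nu_a\nu_b\sqrt{d_ad_b}}\quad(a,b\ge0),\\
y_a=\frac{\sqrt m\,\tr(\Delta\Pi_a)}{\nu_a\sqrt{d_a}}\quad(a\ge1),\qquad
y_0=\Big(\frac{\tr(\Delta\Pi_0C^k)}{t\,(\sqrt\rho\,t)^k}\Big)_{k\ge0}.
\end{gather*}
Put $\Gamma_m=|x|+|y|^2$ and $N(C_1,C_2)=\min\{m:\Gamma_m\ge1\}$.
\end{defn}

\begin{thm}\label{main}
Under (A1)--(A3),
\[
c\,N(C_1,C_2)\le n^*(C_1,C_2)\le K\,N(C_1,C_2).
\]
\end{thm}

The upper bound is Theorem \ref{upper}. The lower bound follows from the next result with $m=N-1$, and is trivial if $N=1$.

\begin{thm}\label{lower}
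Assume (A1) and (A2). If $\Gamma_m\le1$, the total variation distance between the laws of $G$ under $(C_1,C_2)$ and under $(C,C)$ is at most $K\sqrt{n/m}$.
\end{thm}

\begin{cor}\label{cor}
Let $(C_1,C_2)$ satisfy (A1) alone, and let $\varepsilon>0$. There is a covariance operator $0\le E\le\varepsilon C$ such that Theorem \ref{main} applies to $(C_1+E,C_2+E)$, with constants depending only on $L$ and $\varepsilon$.
\end{cor}
\begin{proof}
Take $\rho=\sqrt{1+\varepsilon}$, and obtain $C+E$ by replacing each $\lambda_j$ by the least integer power of $\rho$ that is at least $\rho\lambda_j$. Then $\rho C\le C+E\le\rho^2C$, the operator $\Delta$ is unchanged, and $\pm\Delta\le C$.
\end{proof}

\section{Estimation of Fredholm Determinants and the Optimal Test}\label{s3}
\subsection{An Unbiased Estimator}
Let $e_k$ be the elementary symmetric functions of the eigenvalues, so that $\det(I+sC)=\sum_ks^ke_k$. Given independent $Z_1,\dots,Z_r\sim\cN(0,C)$ and $F=\sum_{k\le r}\alpha_ke_k$ with real coefficients, define a self-adjoint operator by
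\[
\langle\hat A_Fu,u\rangle=\sum_{k=1}^r\frac{\alpha_k}{(r)_{k-1}}\sum_{|I|=k-1}\det\Gram\big(u,(Z_i)_{i\in I}\big).
\]
Here $I\subset\{1,\dots,r\}$ and $(r)_p=r!/(r-p)!$. Related uses of unbiased Gram polynomials and determinants appear in \cite{KV,DM}.

For a finite set $\cS$ of indices, let $\lambda_\cS=\prod_{j\in\cS}\lambda_j$ and $\partial_\cS=\prod_{j\in\cS}\partial_j$. Derivatives are evaluated at the true eigenvalues. For diagonal $M$ put $\partial_M=\sum_jM_{jj}\partial_j$, and define
\[
[F]^2=\sum_{p=1}^rp!\,(12/r)^p\sum_{|\cS|=p}|\lambda_\cS\partial_\cS F|^2 .
\]

\begin{prop}\label{ustat}
For every diagonal trace class operator $M$,
\[
\E\tr(M\hat A_F)=\partial_MF,\qquad
\operatorname{Var}\tr(M\hat A_F)\le[\partial_MF]^2 .
\]
Moreover, $\E\|C^{1/2}\hat A_FC^{1/2}\|_2^2\le r[F]^2$.
\end{prop}
\begin{proof}
A Gram determinant of $k$ vectors is the polarization of $k!e_k$, evaluated at their rank-one operators. Substituting $Z_i\otimes Z_i=C+\xi_i$ gives, for any trace class $M$, the orthogonal Hoeffding decomposition
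\[
\tr(M\hat A_F)=\sum_I\frac1{(r)_{|I|}}\,F^{(|I|+1)}(C)\big[M,(\xi_i)_{i\in I}\big].
\]
Expansion in principal minors shows that
\[
F^{(p)}(C)[A_1,\dots,A_p]=p!\,\tr\big(\Lambda_p(A_1\otimes\dots\otimes A_p)\big),
\]
where $\Lambda_p$ has eigenvalue $\partial_\cS F$ on $\bigwedge_{j\in\cS}\psi_j$ and vanishes on the complement of the antisymmetric tensors. Apply $\operatorname{Var}\tr(A\xi_i)\le2\|C^{1/2}AC^{1/2}\|_2^2$ in each argument. The terms with $|I|=p$ contribute at most
\[
\frac{2^pp!}{(r)_p}\sum_{|\cS|=p}|\lambda_\cS\partial_\cS\partial_MF|^2
\quad\text{and}\quad
\frac{2^pp!\,(p+1)^2}{(r)_p}\sum_{|\cS|=p+1}|\lambda_\cS\partial_\cS F|^2
\]
to the two second moments, respectively. Finally $(r)_p\ge(r/e)^p$.
\end{proof}

\subsection{The Test}
For a variable sequence $\lambda'$, set
\[
D_\zeta(\lambda')=\prod_j(1-\lambda_j'/\zeta)\Big/\prod_j(1-\lambda_j/\zeta).
\]
Obtain $D^r_\zeta$ by keeping only $e_0,\dots,e_r$ in the numerator. For $a\ge1$ let $\gamma_a$ be the circle $|\zeta-\nu_a|=(1-\rho^{-1/4})\nu_a$, and let $\gamma_0$ be the circle $|\zeta|=\sqrt\rho\,t$. Given a real square-summable array $v$ indexed like $y$, put
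\[
f_v(\zeta)=\frac{v_a}{\nu_a\sqrt{d_a}}\ \text{ within }\gamma_a,\qquad
f_v(\zeta)=\frac1{t\sqrt m}\sum_{k\ge0}v_{0k}\Big(\frac\zeta{\sqrt\rho\,t}\Big)^k\ \text{ within }\gamma_0,
\]
and
\[
F_v=-\frac1{2\pi i}\sum_{a\ge0}\oint_{\gamma_a}f_v(\zeta)D_\zeta\,d\zeta .
\]
Then $\partial_jF_v=f_v(\lambda_j)$. Let $\hat A_v$ be the estimator obtained when $D_\zeta$ is replaced by $D_\zeta^r$. Write $\hat A_a$ when $v$ is the unit vector at $a$, taking $k=0$ if $a=0$.

Dividing the sum of one curve from each group by $\sqrt2$ gives a \emph{pooled curve} with law $\cN(0,C)$. From $4r$ curves per group we can therefore form four independent objects. Two are copies $\hat A,\hat A'$ of the estimator. The others, $\hat\Delta$ and $\hat\Delta'$, are half-differences of empirical covariances, each based on $r$ curves per group. The statistics are
\[
Q_1=\tr(\hat\Delta\hat A_{y/|y|}),\qquad
Q_2=\sum_{a,b}\frac{x_{ab}}{|x|}\tr(\hat\Delta\hat A_a\hat\Delta'\hat A'_b),
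\]
with $0/0=0$. Both are functions of $G$.

\begin{thm}\label{upper}
Assume (A1) and (A3). If $\Gamma_m\ge1$ and $r\ge Km$, then one of the events $\{|Q_1|\ge1/(8\sqrt m)\}$ and $\{|Q_2|\ge1/(8m)\}$ is more probable under $(C_1,C_2)$ than under $(C,C)$, by at least a positive absolute constant. Consequently $n^*(C_1,C_2)\le Km$.
\end{thm}

\section{Applications}\label{s4}
\subsection{Polynomially Decaying Eigenvalues}
Suppose that $L^{-1}j^{-\beta}\le\lambda_j\le Lj^{-\beta}$, with $\beta>1$. We do not assume (A2) or (A3). With $t_i=2^{-i\beta}$, $i\ge0$, define
\[
b_{ik}=\tr\big[\Delta(C+t_i)^{-1}\Delta(C+t_k)^{-1}\big],\qquad
\Xi_m=m\Big(\sum_{2^i,2^k\le m}2^{-i-k}b_{ik}^2\Big)^{1/2},
\]
and $N'=\min\{m:\Xi_m\ge1\}$. Only real, positive bandwidths occur here.

\begin{thm}\label{poly}
We have $n^*(C_1,C_2)\le KN'$, with $K$ depending on $L,\beta$. If $\Delta$ has finite rank, then
\[
\sup\big\{n^*(C_1+E,C_2+E):0\le E\le2^{\beta+1}L^2C\big\}\asymp N',
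\]
with constants depending only on $L$, $\beta$ and the rank.
\end{thm}

\subsection{Examples}
Let $\delta\to0$. First let $C$ have eigenvalues $4^{-a}$ with multiplicities $2^a$, $a\ge1$, which is the decay of Brownian motion.

\emph{Change of scale.} If $\Delta=\delta C$, then $\Gamma_m\asymp\delta^2m^2$ and $n^*\asymp\delta^{-1}$.

\emph{Balanced change.} Let $\Delta$ equal $\delta C$ on one half of each eigenspace and $-\delta C$ on the other. Then $y=0$ and $|x|\asymp\delta^2m\sqrt{\log 2m}$. Hence $n^*\asymp\delta^{-2}/\sqrt{\log(1/\delta)}$. The measures are singular in both examples, but in the second this is worth only a logarithm.

Now let $C_B$ be the covariance of Brownian motion on $L^2[0,1]$, with first eigenfunction $\psi$. The constant function $\mathbf1$ satisfies $\langle(C_B+s)^{-1}\mathbf1,\mathbf1\rangle\asymp s^{-1/2}$ for $s\le1$. The next two computations use this and the Sherman--Morrison formula. Their orders are optimal in the sense of Theorem \ref{poly}.

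\emph{Random intercept.} Let $C_1=C_B+2\delta\,\mathbf1\otimes\mathbf1$ and $C_2=C_B$. For $2^i,2^k\le1/\delta$ we have $b_{ik}\asymp\delta^22^{i+k}$. Thus $N'\asymp\delta^{-1}$.

\emph{Tilted component.} Let $C_{1,2}=C_B+(\psi\pm\delta\mathbf1)\otimes(\psi\pm\delta\mathbf1)$, which resembles the alternative simulated in \cite{HFP}. Then $b_{ik}\le K\delta^2(2^i+2^k)$, and $b_{0k}\asymp\delta^22^k$ for $2^k\le\delta^{-2}$. Thus $N'\asymp\delta^{-4/3}$. The terms with $i=k$ contribute only $O(\delta^2m\sqrt{\log 2m})$ to $\Xi_m$. The gain comes from pairing a coarse bandwidth with a fine one.

\section{Conclusions and Discussion}\label{s5}
With $n$ curves, an invariant test can use the first two terms of \eqref{km} down to $|\zeta|\approx\lambda_m$, where $m\asymp n$. Under (A1)--(A3), nothing else improves the sample size by more than a constant factor. Thus the useful range of the kernel parameter ends near $|\sigma|=1/\lambda_m$, and the optimal combination of bandwidths within it is given by the weights $x$ and $y$.

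The results have limits. The optimal test has the correct level for every covariance, but its weights are tuned to the alternative, and we have not studied adaptation. For closely spaced simple eigenvalues, the two-sided formula is proved only after adding noise. The lower bound does not cover tests that use pointwise values, such as those of \cite{GZZ}.

\appendix
\section{Appendix}
\subsection{Proof of Theorem \ref{lower}}
In this subsection $n$ denotes the total number of curves. We need two lemmas.

Let $\DD$ be the set of complex symmetric $n\times n$ matrices with $\|W\|<1$, and let $\DD_0=\{W\in\DD:\|W\|\le1/2\}$. Fix an integer $q$ with $p=q/2-n-1>0$. Let $\omega$ be the probability measure on $\DD$ with density proportional to $\det(I-WW^*)^p$. Let $S$ be a standard $n\times n$ Wishart matrix with $q$ degrees of freedom. Part (i) below is the classical Laplace transform isometry for weighted Bergman spaces \cite[Chapter XIII]{FK}.

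\begin{lem}\label{berg}
(i) Let $F$ be holomorphic on $\DD$, with values in a separable Hilbert space, and square integrable for $\omega$. There is a function $h$ with $\E\|h(S)\|^2=\int\|F\|^2d\omega$ such that, for all real $T\ge0$,
\[
\E\big[h(S)e^{-\tr(TS)/2}\big]=F\big(T(I+T)^{-1}\big)\,\E e^{-\tr(TS)/2}.
\]
(ii) For $u\in[1/4,1)$, the probability under $\omega$ that at least $k$ eigenvalues of $WW^*$ exceed $u$ is at most $[K^n(8(1-u)/7)^p]^k$.

(iii) If $F$ is scalar and holomorphic, $F(0)=0$, and $F$ is $A$-Lipschitz on $\DD_0$ for $\|\cdot\|_2$, then $\int_{\DD_0}|F|^2d\omega\le A^2/p$.
\end{lem}
\begin{proof}
(i) The holomorphic functions in $L^2(\omega)$ have reproducing kernel $\det(I-W\overline{W'})^{-q/2}$ \cite{FK,Hua}. Put $e_T=\det(I+T)^{q/2}e^{-\tr(TS)/2}$ and $W=T(I+T)^{-1}$. The Wishart Laplace transform gives $\E e_Te_{T'}=\det(I-WW')^{-q/2}$. These $W$ form a set of uniqueness. Hence the map sending the kernel function at $W$ to $e_T$ extends to an isometry, and we take $h$ to be the image of $F$. For vector-valued $F$, argue coordinatewise.

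(ii) The unordered eigenvalues have density proportional to $\prod_{i<j}|u_i-u_j|\prod_i(1-u_i)^p$ \cite{Hua}. Given the others, $u_i$ has density proportional to $|\pi(s)|(1-s)^p$, for a polynomial $\pi$ of degree less than $n$. Expansion in the Legendre polynomials of $[0,1/8]$ gives $\sup_{[0,1]}|\pi|\le K^n\int_0^{1/8}|\pi|$. So the conditional probability of $u_i>u$ is at most $K^n(8(1-u)/7)^p$. Iterate, and sum over the at most $n^k$ choices of indices.

(iii) The function $-\log\det(I-WW^*)-\|W\|_2^2=\sum_{j\ge2}\tr(WW^*)^j/j$ is convex. Thus $\omega$, conditioned on the convex set $\DD_0$, has Poincar\'e constant at most $1/(2p)$ \cite{BL}. The mean of $F$ is zero by invariance under $W\mapsto e^{i\varphi}W$.
\end{proof}

Let $\HH_h$ be the sum of the blocks $a\ge1$. For a real operator $A$ on $\HH_h$, with blocks $A_{ab}$, define the norm
\[
\tn A=\Big(m\sum_a\frac{(\tr A_{aa})^2}{d_a}\Big)^{1/2}+\Big(m^2\sum_{a,b}\frac{\|A_{ab}\|_2^4}{d_ad_b}\Big)^{1/4}.
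\]
For an operator $A$ into $\HH_h$, put $\varrho(A)^4=m\sum_a\|\Pi_aA\|_2^4/d_a$.

\begin{lem}\label{haar}
(i) We have $\tn{A_1A_2^*}\le2\varrho(A_1)\varrho(A_2)$, and $\varrho(A)\le\tn A$ for $A$ acting on $\HH_h$.

(ii) Let $U$ be Haar distributed on $\prod_{a\ge1}O(d_a)$. The subexponential Orlicz norm of $\tr(AUA'U^*)$ is at most $K\tn A\,\tn{A'}/m$.
\end{lem}
\begin{proof}
Part (i) follows from $\|\Pi_aA_1A_2^*\Pi_b\|_1\le\|\Pi_aA_1\|_2\|\Pi_bA_2\|_2$, the Cauchy--Schwarz inequality and $\sum_{a\ge1} d_a\le m$.

For (ii), condition on $\det U_a$ for the blocks with $d_a\ge3$. The vector $(\sqrt{d_a}\,U_a)_a$ remains centered and isotropic. Its blocks with $d_a\ge3$ jointly have Gaussian concentration for Lipschitz functions, with an absolute constant \cite[Chapter 5]{Me}. The other blocks are independent and uniformly bounded, so they have such concentration for convex Lipschitz functions \cite{Ma}. Integrating out the first group and then the second shows that the whole vector has convex concentration. By Adamczak's theorem \cite{Ad}, a centered quadratic form in such a vector has subexponential norm at most a constant times the Hilbert--Schmidt norm of its matrix. Our form has mean and Hilbert--Schmidt norm
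\[
\sum_a\frac{\tr A_{aa}\tr A'_{aa}}{d_a}\quad\text{and}\quad
\Big(\sum_{a,b}\frac{\|A_{ab}\|_2^2\|A'_{ba}\|_2^2}{d_ad_b}\Big)^{1/2}.
\]
Each is at most $\tn A\,\tn{A'}/m$ in absolute value.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We may assume $n\le c_0m$, where $c_0$ is a small constant chosen last. Let $z$ be the diagonal matrix of group labels $\pm1$. The sample has covariance $\Sigma=I\otimes C+z\otimes\Delta$ on $\mathbb R^n\otimes\HH$. We identify an $n\times n$ matrix $T$ with $T\otimes I$. The law of $G$ is determined by
\[
\phi(T)=\E e^{-\tr(TG)/2}=\det(I+\Sigma T)^{-1/2},\qquad T\ge0,
\]
which is the kernel mean of the sample at the origin, with matrix bandwidth $T/2$. Subscripts $h$ and $0$ refer to $\HH_h$ and its orthogonal complement.

\medskip\noindent\emph{Step 1. A Wishart component.}
Fix $\kappa\ge4\rho$ such that $\theta=\rho^{-1}(1-1/\kappa)^{-1}<1$, and put $\ell=\kappa t$. Let $V$ be the span of the eigenfunctions with $\lambda_j\ge\kappa^2t$. If $j\le m$ and $\lambda_j<\kappa^2t$, then (A1) gives $m-j\le L\kappa^2j$. Hence $\dim V\ge cm$. Put $q=\dim V-n$, so that $p\ge cm$. Put also
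\[
C'=C_{hh}-\ell\Pi_V\ge(1-1/\kappa)C_{hh}.
\]
Take independent $X_i\sim\cN(0,C')$ and $Y_i\sim\cN(0,\ell\Pi_V)$, $i\le n$. Given $X$, choose a $q$-dimensional subspace of $V$ orthogonal to all the $X_i$. Splitting off the projections of the $Y_i$ on it gives
\begin{equation}\label{split}
\Gram(X+Y)=J+\ell S,
\end{equation}
where $J\ge0$ and $S$ is independent of $(X,J)$. Let $\phi_h$ be the Laplace transform of \eqref{split}.

For $0\le s\le1$ let $\Sigma_s=I\otimes C_{00}+s\,z\otimes\Delta_{00}$. Let $G_s$ be the Gram matrix of a further independent Gaussian sample with this covariance, and let $\phi_s$ be its transform. Change variables to $W=\ell T(I+\ell T)^{-1}$. Then
\[
\cR_s(W):=T(I+\Sigma_sT)^{-1}=\ell^{-1}W\big[I-(I-\Sigma_s/\ell)W\big]^{-1}.
\]
Since $0\le\Sigma_s\le\ell$, this extends holomorphically to $\DD$, with norm at most $\ell^{-1}(1-\|W\|)^{-1}$. A Schur complement gives
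\begin{equation}\label{schur}
\begin{split}
\phi(T)&=\phi_1(T)\det\big(I+(I\otimes C_{hh}+\tilde\Delta(W))T\big)^{-1/2},\\
\tilde\Delta(W)&=z\otimes\Delta_{hh}-\Sigma_{h0}\cR_1(W)\Sigma_{0h}.
\end{split}
\end{equation}
The null law has transform $\phi_0\phi_h$. We compare both laws with the one whose transform is $\phi_1\phi_h$.

On $\DD_0$ we have $\|T\|\le1/\ell$, and the Neumann series yields
\begin{equation}\label{words}
\cR_s(W)=\sum_wM_w(W)\otimes w .
\end{equation}
Here $w$ runs over words in $C_{00}$ and $s\Delta_{00}$. For a word of length $k$, the matrix $\pm M_w$ is a product of $k+1$ factors $T$ and some factors $z$. Therefore $\|w\|\le t^k$, $\|M_w\|\le\ell^{-k-1}$, and $M_w$ is $4(k+1)\ell^{-k-1}$-Lipschitz for $\|\cdot\|_2$.

\medskip\noindent\emph{Step 2. Comparison of $\phi_0\phi_h$ with $\phi_1\phi_h$.}
Let
\[
\chi_s(W)=\partial_s\log\phi_s(T)=-\tfrac12\tr[(z\otimes\Delta_{00})\cR_s(W)].
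\]
Every word of length $k$ satisfies $|\tr(\Delta_{00}w)|\le t(\sqrt\rho\,t)^k$. For $w=C_{00}^k$ this follows from $|y_0|\le1$. For the other words it follows from $\|\Delta_{00}\|_2^2=t^2x_{00}\le t^2$. By \eqref{words}, $\chi_s$ is $K\sqrt n$-Lipschitz on $\DD_0$, and $\chi_s(0)=0$.

Since $\|\Delta_{00}\|_1\le\tr C_{00}\le Kmt$, we also have $|\chi_s|\le Knm/(1-\|W\|)$ on all of $\DD$. Lemma \ref{berg}(ii) and (iii) give
\[
\int|\chi_s|^2d\omega\le Kn/m+Ke^{-cm}\le Kn/m .
\]
Let $h_s$ correspond to $\chi_s$ by Lemma \ref{berg}(i). The complex measure
\[
A\longmapsto\int_0^1\E\big[h_s(S)1_A(J+\ell S+G_s)\big]\,ds
\]
has transform $\phi_h\int_0^1\chi_s\phi_s\,ds=\phi_h(\phi_1-\phi_0)$. Its total variation is at most $K\sqrt{n/m}$. By uniqueness of Laplace transforms, it is the difference of the two laws.

\medskip\noindent\emph{Step 3. Global bounds for the Schur complement.}
Consider the complex symmetric matrix $B(W)=C'^{-1/2}\tilde\Delta(W)C'^{-1/2}$. For $0<\eta<1/4$, let $k_\eta(W)$ count the singular values of $W$ above $1-\eta$. We claim that, on $\DD$,
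\begin{equation}\label{global}
\|B(W)\|\le\theta,\qquad \|B(W)\|_2^2\le K\big(mk_\eta(W)+n/\eta^2\big).
\end{equation}
Let $\Theta=z\otimes C^{-1/2}\Delta C^{-1/2}$, so that $\|\Theta\|\le1/\rho$. The operator $\Omega=C_{00}^{1/2}\cR_0C_{00}^{1/2}$ is the direct sum of the matrices
\[
\Omega_j=\epsilon_jW[I-(1-\epsilon_j)W]^{-1},\qquad\epsilon_j=\lambda_j/\ell\le1,
\]
each of norm at most one. By the resolvent identity,
\[
\tilde\Theta:=C_{hh}^{-1/2}\tilde\Delta C_{hh}^{-1/2}=\Theta_{hh}-\Theta_{h0}\Omega(I+\Theta_{00}\Omega)^{-1}\Theta_{0h}.
\]
Given a vector $u$, put $u'=(I+\Theta_{00}\Omega)^{-1}\Theta_{0h}u$. Then $\Theta(u,-\Omega u')=(\tilde\Theta u,u')$. Comparing norms gives $\|\tilde\Theta u\|\le\|u\|/\rho$, which proves the first bound.

For the second, $|x|\le1$ gives $\|\Theta_{hh}\|_2^2\le n$. The other term of $\tilde\Theta$ has squared Hilbert--Schmidt norm at most
\[
K\|\Theta_{h0}\Omega\|_2^2=K\sum_j\alpha_j\|\Omega_j\|_2^2,\qquad
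\alpha_j=\|C_{hh}^{-1/2}\Delta_{h0}\psi_j\|^2/\lambda_j .
\]
We have $\sum_j\alpha_j\le m$ by (A2), and $\sum_j\alpha_j\lambda_j/t=\sum_{a\ge1}x_{a0}\sqrt{d_a/m}\le1$. Deleting the $k_\eta$ largest singular values of $W$ changes $\Omega_j$ by a matrix of rank at most $k_\eta$, and leaves a matrix of norm at most $\epsilon_j/\eta$. Hence $\|\Omega_j\|_2^2\le k_\eta+n\epsilon_j^2/\eta^2$. Since $\epsilon_j^2\le\lambda_j/t$, this proves \eqref{global}.

\medskip\noindent\emph{Step 4. Comparison of $\phi$ with $\phi_1\phi_h$.}
Let $g=(C'^{-1/2}X_i)_i$, a standard Gaussian vector. For complex symmetric $B$ with $\|B\|<1$, define
\[
\mathcal L_B=\det(I+B)^{-1/2}\exp\big(\tfrac12g^{\mathsf T}B(I+B)^{-1}g\big),
\]
using the branch equal to one at $B=0$. For real $B$ this is the likelihood ratio of $\cN(0,I+B)$. It is holomorphic in $B$ with values in $L^2$, and Gaussian integration gives $\E\mathcal L_B\overline{\mathcal L_{B'}}=\det(I-BB'^*)^{-1/2}$. With $U$ as in Lemma \ref{haar}, put $F(W)=\E_U\mathcal L_{UB(W)U^*}-1$. Then
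\begin{equation}\label{second}
1+\|F(W)\|_{L^2}^2=\E_U\det(I-BUB^*U^*)^{-1/2}.
\end{equation}
Since $\|B\|\le\theta$, the integrand has modulus at most
\[
\exp\big(\tfrac12|\tr(BUB^*U^*)|+K\tr(B^*BUB^*BU^*)\big).
\]

Let $W\in\DD_0$. The assumption $\Gamma_m\le1$ gives $\tn{C'^{-1/2}\Delta_{hh}C'^{-1/2}}\le K$ and $\varrho(C'^{-1/2}\Delta_{h0})^2\le Kt$. By Lemma \ref{haar}(i), a word of length $k$ satisfies
\[
\tn{C'^{-1/2}\Delta_{h0}w\Delta_{0h}C'^{-1/2}}\le Kt^{k+1}.
\]
Thus \eqref{words} expresses $B$ as $\sum_iM_i\otimes A_i$, with real $A_i$ and $\sum_i\|M_i\|\,\tn{A_i}\le K$. By Lemma \ref{haar}(i), $B^*B$ has such a representation too. Expand the two traces and use $|\tr(M_iM_j^*)|\le n\|M_i\|\|M_j\|$. Lemma \ref{haar}(ii) shows that both have subexponential norm at most $Kn/m$. Therefore $\|F(W)\|_{L^2}^2\le Kn/m$ on $\DD_0$.

Outside $\DD_0$, Jensen's inequality and \eqref{global} bound \eqref{second} by
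\[
\det(I-BB^*)^{-1/2}\le\exp\big(K_1(mk_\eta+n/\eta^2)\big),
\]
with $K_1$ independent of $\eta$. Since $p\ge cm$, we can fix $\eta$ so that $(16\eta/7)^p\le e^{-(K_1+2)m}$. For small $c_0$, Lemma \ref{berg}(ii) gives $\omega(k_\eta\ge k)\le e^{-(K_1+1)mk}$ and $\omega(\DD\setminus\DD_0)\le e^{-cm}$. The integral outside $\DD_0$ is then at most $Ke^{K_1n/\eta^2-cm}$. Decreasing $c_0$, we obtain
\[
\int\|F\|_{L^2}^2\,d\omega\le Kn/m .
\]

Let $h(S,X)$ correspond to $F$ by Lemma \ref{berg}(i). The complex measure $A\mapsto\E[h(S,X)1_A(J+\ell S+G_1)]$ has total variation at most $K\sqrt{n/m}$. By \eqref{split}, its transform at a real $T\ge0$ is
\[
\phi_1(T)\,\E\big[F(W)(X)\,e^{-\tr(T\Gram(X+Y))/2}\big].
\]
Here $B(W)$ is real, and weighting by $\mathcal L_{B(W)}$ gives $X+Y$ the covariance $I\otimes C_{hh}+\tilde\Delta(W)$. The rotation $U$ commutes with $C'$ and $\Pi_V$ and preserves Gram matrices. By \eqref{schur}, the transform equals $\phi-\phi_1\phi_h$. Together with Step 2, this proves the theorem.
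\end{proof}

\subsection{Proof of Theorem \ref{upper}}
Call $\zeta$ \emph{admissible} if $|\zeta|\ge c\lambda_m$ and $|\lambda_j-\zeta|\ge c(\lambda_j+|\zeta|)$ for all $j$. By (A3), all points of the circles $\gamma_a$ are admissible. Put $g_j=\lambda_j/(\lambda_j-\zeta)$. For admissible $\zeta$, (A1) gives $\sum_j|g_j|+\sum_j|g_j|^2\le Km$.

\begin{lem}\label{trunc}
Let $\zeta$ be admissible, and let $M$ be diagonal with $\sum_j|M_{jj}|/(\lambda_j+|\zeta|)\le Km$. Then $\mathcal E=D_\zeta-D^r_\zeta$ satisfies
\[
[\mathcal E]+|\partial_M\mathcal E|+[\partial_M\mathcal E]\le e^{Km}2^{-r}.
\]
\end{lem}
\begin{proof}
Take $\lambda'_j=\lambda_j(1+4\epsilon_j)+sM_{jj}$, with signs $\epsilon_j$ and complex $|s|\le1$. For $|\zeta'|=|\zeta|/2$,
\[
\prod_j\frac{|1-\lambda_j'/\zeta'|}{|1-\lambda_j/\zeta|}\le\prod_j\Big(1+\frac{\lambda_j+2|\lambda_j'|}{|\lambda_j-\zeta|}\Big)\le e^{Km}.
\]
Cauchy's estimate in the variable $1/\zeta'$ gives $|\mathcal E(\lambda')|\le e^{Km}2^{-r}$. Cauchy's estimate in $s$ gives the same bound for the derivative at $s=0$. The function $\mathcal E$ is affine in each coordinate. Hence at $s=0$ its mean square over independent signs is $\sum_\cS16^{|\cS|}|\lambda_\cS\partial_\cS\mathcal E|^2$, and likewise for $\partial_M\mathcal E$. It remains to note that $p!(12/r)^p\le16^p$ for $p\le r$.
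\end{proof}

\begin{lem}\label{filt}
Let $r\ge Km$, and let $i$ be an index in block $b$. Then
\begin{align}
\E\|C^{1/2}\hat A_vC^{1/2}\|_2^2&\le K|v|^2,\label{f1}\\
\Big\|\sum_j\Delta_{jj}(\hat A_v)_{jj}-\langle v,y\rangle/\sqrt m\Big\|_{L^2}&\le K|v|(1+|y|)/\sqrt r,\label{f2}\\
\nu_b\big\|(\hat A_v)_{ii}-f_v(\lambda_i)\big\|_{L^2}&\le K\big(|v|+|v_b|\sqrt{m/d_b}\big)/\sqrt r.\label{f3}
\end{align}
\end{lem}
\begin{proof}
Let $\|u\|_{\gamma_a}$ be the $L^2$ norm for normalized arc length on $\gamma_a$. Then
\[
\oint_{\gamma_a}|f_vu|\,|d\zeta|\le K|v_a|d_a^{-1/2}\|u\|_{\gamma_a}.
\]
Let $M$ be the diagonal part of $\Delta$, or $M=\nu_b\psi_i\otimes\psi_i$. By Lemma \ref{trunc}, truncation changes $[F_v]$, $\partial_MF_v$ and $[\partial_MF_v]$ by at most $|v|/r$. By Proposition \ref{ustat}, it suffices to bound $[F_v]$ and $[\partial_MF_v]$.

With $g_\cS=\prod_{j\in\cS}g_j$, we have
\[
\lambda_\cS\partial_\cS D_\zeta=g_\cS,\qquad
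\lambda_\cS\partial_\cS\partial_MD_\zeta=g_\cS\sum_{j\notin\cS}\frac{M_{jj}}{\lambda_j-\zeta}.
\]
On the circles, $p!\sum_{|\cS|=p}|g_\cS|^2\le(Km)^p$. The same sum over the sets that meet block $a$ is at most $Kpd_a(Km)^{p-1}$. A set of size $p$ meets at most $p$ blocks, and by Cauchy's theorem only these contribute to $\partial_\cS F_v$. Use the Cauchy--Schwarz inequality over these blocks and Minkowski's inequality on each circle. This gives
\[
[F_v]^2\le K|v|^2\sum_{p\ge1}(12/r)^pp^2(Km)^{p-1}\le K|v|^2/r,
\]
and \eqref{f1} follows.

Next let $u_a(\zeta)$ be the sum of $M_{jj}/(\lambda_j-\zeta)$ over block $a$, and let $u=\sum_au_a$. Each single term is bounded by $K$, so the sum over $j\notin\cS$ has modulus at most $|u|+Kp$. The blocks met by $\cS$ are handled as above. For a block $a$ not met by $\cS$, only $u_a$ contributes to the integral over $\gamma_a$, and we sum these contributions by Minkowski's inequality. Thus
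\[
[\partial_MF_v]\le\frac K{\sqrt r}\Big(|v|\big(1+\max_a\|u\|_{\gamma_a}\big)+\sum_a|v_a|\sqrt{m/d_a}\,\|u_a\|_{\gamma_a}\Big).
\]
For $M=\nu_b\psi_i\otimes\psi_i$ we have $u=u_b$ and $|u|\le K$, which gives \eqref{f3}. For the diagonal part of $\Delta$, the norm of $u_a$ on any of the circles is at most $K|y_a|\sqrt{d_a/m}$. For $a=0$ this follows from $u_0(\zeta)=-\sum_k\tr(\Delta\Pi_0C^k)\zeta^{-k-1}$. Since $\sum_{a\ge0}d_a\le2m$ and $\partial_MF_v=\langle v,y\rangle/\sqrt m$, we obtain \eqref{f2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Under $(C,C)$ we have $\E(\tr\hat\Delta A)^2\le\|C^{1/2}AC^{1/2}\|_2^2/r$. Apply this and \eqref{f1} to each independent factor. We get
\begin{equation}\label{null}
\E Q_1^2\le K/r,\qquad\E Q_2^2\le K/r^2 .
\end{equation}

Now consider $(C_1,C_2)$. Conjugate $\hat A$ and $\hat A'$ by independent diagonal operators with independent random signs. This does not change their laws. Given the pooled curves, $Q_k$ is then an $L^2$ limit of polynomials of degree at most eight in independent signs and Gaussian variables. Let $\bar Q_k$ be its conditional mean. Such polynomials satisfy $\E Q^4\le9^8(\E Q^2)^2$ \cite[Chapter 9]{OD}. By the Paley--Zygmund inequality, $|Q_k|\ge|\bar Q_k|/2$ with conditional probability at least an absolute constant $p_0>0$.

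Suppose that $|y|^2\ge1/2$. Since $\bar Q_1=\sum_j\Delta_{jj}(\hat A_{y/|y|})_{jj}$, estimate \eqref{f2} gives $\bar Q_1\ge1/(4\sqrt m)$ with probability at least $1/2$, when $r/m$ is large.

Otherwise $|x|\ge1/2$. For $j$ in block $a$, let $\eta^j=(\nu_a\sqrt{d_a}\,(\hat A_b)_{jj})_{b\ge0}$, and define $\eta'^j$ from $\hat A'$ in the same way. Let $\delta_a$ be the $a$th unit vector. By \eqref{f3}, the second moment matrix of $\eta^j-\delta_a$ is at most $K(m/r)H_a$, where
\[
H_a=\delta_a\delta_a^{\mathsf T}+(d_a/m)I,\qquad\sum_aH_a\le3I .
\]
Writing $j\in a$ for membership in a block, we have
\[
\bar Q_2=\sum_{a,b}\ \sum_{j\in a,\,i\in b}\frac{\Delta_{ij}^2}{\nu_a\nu_b\sqrt{d_ad_b}}\Big\langle\frac x{|x|},\eta^j\otimes\eta'^i\Big\rangle .
\]
Independence and the Minkowski and Cauchy--Schwarz inequalities yield
\[
\Big\|\bar Q_2-\frac{|x|}m\Big\|_{L^2}\le K\sqrt{\frac mr}\sum_{a,b}\frac{x_{ab}}{m|x|}\big\langle x,(H_a\otimes H_b)x\big\rangle^{1/2}\le K\sqrt{\frac mr}\,\frac{|x|}m .
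\]
Hence $\bar Q_2\ge1/(4m)$ with probability at least $1/2$.

In either case the corresponding event has probability at least $p_0/2$ under $(C_1,C_2)$. By \eqref{null}, it has probability at most $p_0/4$ under $(C,C)$ once $r/m$ is large.

To obtain a test, compute the frequency of this event in a fixed large number of independent batches. Compute it again in as many fresh batches in which both groups consist of pooled curves. Reject if the first frequency exceeds the second by $p_0/8$. Under any common covariance the two kinds of batch have the same law. Under $(C_1,C_2)$ the second kind follows $(C,C)$. Hoeffding's inequality gives the required level and power with $Km$ curves.
\end{proof}

\subsection{Proof of Theorem \ref{poly}}
\begin{proof}
Condition (A1) holds, and $-t_i$ is admissible when $2^i\le m$. Take $m=N'$ and use the functions $F_i=2^{-i/2}D_{-t_i}$, truncated as before. Since $\sum_jg_j(-t_i)g_j(-t_k)\le K2^{\min(i,k)}$,
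\[
\Big[\sum_iv_iF_i\Big]^2\le\frac Kr\sum_{i,k}|v_iv_k|2^{-|i-k|/2}\le\frac{K|v|^2}r .
\]
Also $\partial_jF_i=2^{-i/2}/(\lambda_j+t_i)$ and $[\partial_jF_i]\le K\sqrt{m/r}\,\partial_jF_i$. Lemma \ref{trunc}, with $M=(\lambda_j+t_i)\psi_j\otimes\psi_j$, controls the truncation. Thus \eqref{f1} holds, and each diagonal entry estimates $\partial_jF_i$ with relative $L^2$ error at most $K\sqrt{m/r}$.

Form $Q_2$ with unit-norm weights proportional to $2^{-(i+k)/2}b_{ik}$. Then \eqref{null} holds for $Q_2$. The weights and the numbers $\partial_jF_i$ are nonnegative, so Minkowski's inequality gives $\|\bar Q_2-\Xi_m/m\|_{L^2}\le K\sqrt{m/r}\,\Xi_m/m$. The proof of Theorem \ref{upper} now gives $n^*\le KN'$.

Adding $0\le E\le KC$ changes the eigenvalues and each $b_{ik}$ by bounded factors. Since $\Xi_m/m$ is nondecreasing, it changes $N'$ by a bounded factor. This bounds the supremum from above.

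For the lower bound, give $C+E$ the eigenvalue $2Lt_i$ on the $\psi_j$ with $2^i\le j<2^{i+1}$. Then $2C\le C+E\le2^{\beta+1}L^2C$, and the new pair satisfies (A1)--(A3) with $\rho=2$. Its array $x$ satisfies $|x|\le K\Xi_m$, by termwise comparison.

Let $\Delta$ have rank $R$. Then $\|\Pi_a\Delta\Pi_a\|_1^2\le R\|\Pi_a\Delta\Pi_a\|_2^2$, so $|y_a|^2\le KRx_{aa}$ for every $a\ge0$. The matrix $(\tr(\Pi_a\Delta\Pi_b\Delta))_{a,b}$ has rank at most $R^2$, and therefore so does $x$. Hence $\sum_ax_{aa}\le R|x|$, and $\Gamma_m\le KR^2\Xi_m$. Using once more that $\Xi_m/m$ is nondecreasing, we get $N\ge cN'/R^2$. Theorem \ref{main} completes the proof.
\end{proof}

\end{document}
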